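# The Noise Threshold for Saddle-to-Saddle Learning by SGD in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

From a small initialization, a deep linear network (DLN) learns the singular modes of a teacher one at a time. Corlouer et al. (2026) reduced a diffusion model of stochastic gradient descent (SGD) in this regime to one scalar equation per mode. They assumed that the weights stay balanced and aligned, and concluded that noise leaves the stagewise picture intact. We remove both assumptions, for every depth $L\ge3$ and almost every initial direction, and we treat the discrete algorithm as well as the diffusion. Let $\epsilon$ be the initialization scale and $\beta$ the ratio of learning rate to batch size. We determine the limit of the whole trajectory as $\epsilon\to0$ and $\beta/\epsilon^{L-2}\to\kappa$. While a mode is being learned, its drift and diffusion obey the balanced and aligned formulas to leading order. Between these events, noise unbalances the learned modes and acts as weight decay on the rest of the first and last layers. Without label noise, this stretches the rank-one plateau by a factor of order $\kappa^{L/(3L-4)}$ for large $\kappa$. With label noise there is a threshold at $\beta\asymp\epsilon^{L-2}$. Below it SGD learns every mode. Above it SGD learns the first mode and then stalls for longer than any power of $1/\epsilon$.

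## 1 Introduction

A basic question about SGD is whether its noise changes what a network learns. DLNs are a natural place to ask it. They represent only linear maps, but their training has the long plateaus and abrupt drops seen in nonlinear networks. From small weights, gradient flow passes near a sequence of saddles and acquires one singular mode of the teacher at each drop (Saxe et al., 2014; Jacot et al., 2021).

Corlouer et al. (2026) studied this regime for a stochastic differential equation (SDE) with the noise covariance of SGD. Their main result, Proposition 3.5, gives a scalar SDE for each mode. From it they deduce that the diffusion along a mode peaks before the mode is learned. The proposition assumes exact balance and alignment at all times. The noise itself breaks alignment (Section 2.4), and the authors leave the relaxation of these assumptions open.

The difficulty is one of time scales. A drop takes time of order one, over which small noise has little effect. At depth $L\ge3$ a plateau lasts for a time of order $\epsilon^{2-L}$. During this time the learned modes keep fluctuating, and their fluctuations act on the small weights that must produce the next mode. We compute the accumulated effect.

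### 1.1 Contributions

All results hold for online SGD and for its SDE model, at any depth $L\ge3$ and from almost every initial direction.

1. **The limiting trajectory.** When $\beta/\epsilon^{L-2}\to\kappa<\infty$, an explicit deterministic system gives the time of every drop and the weights throughout training (Theorem 3.2).
2. **The modewise SDE without balance or alignment.** The modes decouple asymptotically. The leading coefficients of Corlouer et al. hold while a mode is learned. Afterwards their factor $L$ must be replaced by an explicit factor $L_\alpha\ge L$ (Theorem 3.3).
3. **Noise predicts and delays learning.** Without label noise, the diffusion of a mode peaks at the fraction $\frac{2L-2}{3L-2}$ of its target (Corollary 4.1). The rank-one plateau grows like $\kappa^{L/(3L-4)}$ (Proposition 4.2).
4. **A threshold for saddle-to-saddle learning.** With any fixed amount of label noise, learning stops after the first mode once $\beta$ exceeds a constant multiple of $\epsilon^{L-2}$. The exponent is sharp (Theorem 5.1).

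Thus the conclusion that noise preserves saddle-to-saddle learning is correct for $\beta\ll\epsilon^{L-2}$, and it can fail beyond that scale even though $\beta\to0$.

### 1.2 Related work

#### 1.2.1 Implicit biases of SGD noise

Noise can attract SGD to low-rank saddles. Chen et al. (2023) derive invariant sets from symmetries and give conditions for their attractivity, and Ziyin et al. (2023a) study such saddles through Lyapunov exponents. We use their observation that symmetry makes the noise multiplicative. Varre et al. (2024) prove a rank-reducing effect of label noise in linear networks. Ziyin et al. (2023b) show that noise selects a balance between layers. Our potential $S$ below is, to leading order, the gradient-variance penalty of Smith et al. (2021). To our knowledge, no earlier work follows SGD through successive saddles of a fully connected DLN of depth at least three, or identifies the threshold in terms of the initialization scale.

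#### 1.2.2 Regimes of learning in deep linear networks

Stagewise learning without noise is well understood at depth two (Gidel et al., 2019; Martin et al., 2026). For deeper networks, Li et al. (2021) and Jacot et al. (2021) proposed the greedy low-rank picture. Kumar and Haupt (2025a,b) analyze the first escape and the flow near sparse saddles of homogeneous networks. The division into active and dormant weights, with the dormant weights deciding the time of the next jump, follows Kunin et al. (2025). These works concern deterministic training.

#### 1.2.3 Long-time behavior of SGD

Near a manifold of minimizers, small noise produces a slow drift (Katzenberger, 1991; Blanc et al., 2020; Li et al., 2022). Stéphanovitch and Stromme (2026) use this drift to prove recovery in two-layer matrix sensing. We borrow the main device of this theory, which is to project the process by the limit map of a gradient flow. A saddle is not attracting, so we apply the device to a rank-truncated loss. Nguegnang et al. (2026) prove convergence of SGD to critical points of regularized DLN losses.

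## 2 Preliminaries

### 2.1 Online SGD update

The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Put $W=W_L\cdots W_1$, $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$. All norms are Frobenius norms. The data are $X\sim\mathcal N(0,I)$ and $Y=MX+\xi$, with independent label noise $\xi\sim\mathcal N(0,\sigma^2I)$ and $\sigma\ge0$. Up to a constant, the population loss is $\mathcal L=\frac12|\Delta|^2$, where $\Delta=M-W$.

For a matrix $E$ let $V_E(\theta)=(W_{>l}^\top EW_{<l}^\top)_{l\le L}$. SGD with learning rate $\eta$ and fresh batches of size $b$ is
$$\theta_{t+\eta}=\theta_t+\eta V_E(\theta_t),\qquad E=\frac1b\sum_{n=1}^b(Y_n-WX_n)X_n^\top ,\tag{1}$$
and $\theta_t$ is constant between steps. For a single sample, Wick's formula gives
$$\operatorname{Cov}(E_{ij},E_{i'j'})=(\Delta\Delta^\top+\sigma^2I)_{ii'}\,\delta_{jj'}+\Delta_{ij'}\Delta_{i'j}.\tag{2}$$

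### 2.2 Continuous model of SGD

Let $\Sigma(\theta)$ be the single-sample covariance of $V_E(\theta)$, and let $\beta=\eta/b$. The model of Corlouer et al. is
$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{\beta\Sigma(\theta_t)}\,dB_t.\tag{3}$$
Throughout, $\theta_t$ denotes either (1) or (3).

### 2.3 Mode dynamics during gradient flow

After rotating inputs and outputs, $M$ is diagonal with entries $s_1\ge s_2\ge\cdots$. Let $r\ge1$ be its rank, put $s_i=0$ for $i>r$, and let $M_k$ keep the first $k$ entries. The mode amplitudes are $w_\alpha=W_{\alpha\alpha}$. The cross modes are the off-diagonal entries of $W$.

When all layers have the same positive diagonal entries and no others, gradient flow gives
$$\dot w_\alpha=Lw_\alpha^{2-2/L}(s_\alpha-w_\alpha).\tag{4}$$
Let $\bar w_\alpha$ be the solution with $\bar w_\alpha(0)=s_\alpha/2$. It increases from $\bar w_\alpha(-\infty)=0$ to $s_\alpha$.

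The group $\mathcal G=\prod_{0<l<L}O(d_l)$ rotates the hidden layers by $W_l\mapsto O_lW_lO_{l-1}^\top$, with $O_0=I$ and $O_L=I$. It preserves $W$ and commutes with the dynamics.

### 2.4 Assumptions

- **Depth and widths:** $L\ge3$, and $d_l\ge r$ for every $l$.
- **Distinct modes:** $s_1>\dots>s_r>0$.
- **Small initialization:** $\theta_0=\epsilon\Theta$. We let $\epsilon\to0$ and $\eta\to0$, with everything else fixed.

"Almost every $\Theta$" refers to Lebesgue measure, so it covers Gaussian initialization.

We assume neither balance nor alignment at any time. In fact exact alignment cannot persist. At a balanced diagonal network with $0<w_\alpha<s_\alpha$, equation (2) shows that each cross mode $W_{\alpha j}$ has variance rate $\beta|\nabla W_{\alpha j}|^4\big((s_\alpha-w_\alpha)^2+\sigma^2\big)>0$.

## 3 Modewise SDE without balance or alignment

We first define the limit, which we call the *plateau system*. It depends on $\kappa\ge0$ and runs in the slow time $\tau=\epsilon^{L-2}t$. In stage $k$, which occupies an interval $[T_k,T_{k+1})$, the first $k$ modes have been learned. The state has two parts:

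- The *gains* $a_{l\alpha}>0$, for $l\le L$ and $\alpha\le k$, satisfy $\prod_la_{l\alpha}=s_\alpha$. They say how each learned mode is shared among the layers.
- The *dormant network* $Q=(Q_1,\dots,Q_L)$, with $Q_l\in\mathbb R^{(d_l-k)\times(d_{l-1}-k)}$, describes the remaining weights in units of $\epsilon$.

We start from $T_0=0$ and $Q(0)=\Theta$. Let $R$ be $M$ with its first $k$ rows and columns deleted. Define
$$G^<_1=d_0,\qquad G^<_l=\sum_{\alpha\le k}\prod_{j<l}a_{j\alpha}^2\quad(l>1),$$
$$G^>_L=d_L\sigma^2+|R|^2,\qquad G^>_l=\sigma^2\sum_{\alpha\le k}\prod_{j>l}a_{j\alpha}^2\quad(l<L),$$
and $S(a)=\sum_lG^>_lG^<_l$. During stage $k$,
$$\boxed{\begin{aligned}a'&=-\tfrac\kappa4\operatorname{grad}S(a),\\ Q_l'&=Q_{>l}^\top RQ_{<l}^\top-\tfrac\kappa2\mathbf 1_{l=1}\,G^>_2\,Q_1-\tfrac\kappa2\mathbf 1_{l=L}\,G^<_{L-1}(\sigma^2I+RR^\top)Q_L .\end{aligned}}\tag{5}$$
Here $\operatorname{grad}$ is the Euclidean gradient along the constraint manifold. The two decay terms are produced by the noise. They vanish in stage $0$, so $T_1$ does not depend on $\kappa$.

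The stage ends at the blow-up time $T_{k+1}\le\infty$ of $Q$. If this time is infinite, so are all later ones. Let $e$ be the network whose layers all equal $e_1e_1^\top$. A blow-up is *regular* if $\sqrt L\,Q/|Q|$ approaches the set of hidden rotations of $e$. To remove the emerging mode, put
$$p_0=e_1,\quad p_l=\frac{Q_lp_{l-1}}{|Q_lp_{l-1}|}\ \ (0<l<L),\quad p_L=e_1,\qquad P_l=I-p_lp_l^\top.\tag{6}$$
At a regular blow-up, $p_l$ and $P_lQ_lP_{l-1}$ converge (Lemma B.1). The limits of $P_lQ_lP_{l-1}$, written in orthonormal bases of the limiting spaces $p_l^\perp$, form the next dormant network. The old gains are kept, and the new ones are $a_{l,k+1}=s_{k+1}^{1/L}$. We call $\Theta$ *$\kappa$-regular* if every blow-up that occurs is regular.

**Proposition 3.1 (Regularity is generic).** *For each $\kappa\ge0$, almost every $\Theta$ is $\kappa$-regular. For almost every $\Theta$ there is $\kappa_0>0$ such that $\Theta$ is $\kappa$-regular for all $\kappa\le\kappa_0$ and $\sup_{\kappa\le\kappa_0}T_r<\infty$.*

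The proof is in Appendix B. Normalize the gains by $\hat a_{l\alpha}(\tau)=a_{l\alpha}(\tau)/s_\alpha^{1/L}$ for $\tau\ge T_\alpha$, and set $\hat a_{l\alpha}(\tau)=1$ before.

**Theorem 3.2 (Limiting trajectory).** *Let $\beta/\epsilon^{L-2}\to\kappa\in[0,\infty)$, and let $\Theta$ be $\kappa$-regular. There are random times $t_1,\dots,t_r$, with $t_\alpha=\infty$ when $T_\alpha=\infty$, for which the following holds. Let $\theta^*_t$ be the diagonal network whose $l$-th layer has the entries*
$$\hat a_{l\alpha}(\epsilon^{L-2}t)\;\bar w_\alpha(t-t_\alpha)^{1/L},\qquad\alpha\le r,$$
*and zeros elsewhere. Then for every $T<\infty$, in probability,*
$$\boxed{\ \epsilon^{L-2}t_\alpha\to T_\alpha,\qquad\sup_{t\le T\epsilon^{2-L}}\operatorname{dist}(\theta_t,\mathcal G\theta^*_t)\to0.\ }$$

So alignment emerges by itself, and each mode is balanced while it grows. For $\kappa=0$ the limit is that of gradient flow, which is the case $\beta=0$ of (3). For $\kappa>0$ the learned modes generally lose their balance.

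The modewise drift and diffusion are
$$\mu_\alpha=-\langle\nabla w_\alpha,\nabla\mathcal L\rangle+\tfrac\beta2\operatorname{tr}(\Sigma\nabla^2w_\alpha),\qquad D_{\alpha\alpha'}=\beta\,\nabla w_\alpha^\top\Sigma\,\nabla w_{\alpha'}.$$
These are the exact coefficients under (3). Under (1) they are the conditional mean and covariance per unit time, up to $O(\beta)$ and $O(\beta^2)$ respectively.

**Theorem 3.3 (Decoupled modewise SDEs).** *In the setting of Theorem 3.2, put*
$$L_\alpha(\tau)=\sum_l\hat a_{l\alpha}(\tau)^{-2},\qquad K_\alpha=L_\alpha(\epsilon^{L-2}t)\,|w_\alpha|^{2-2/L}.$$
*In probability and uniformly in $t\le T\epsilon^{2-L}$, all cross modes tend to zero, and for $\alpha,\alpha'\le r$,*
$$\boxed{\ \mu_\alpha=K_\alpha(s_\alpha-w_\alpha)+o(1),\qquad\frac{D_{\alpha\alpha'}}\beta=\delta_{\alpha\alpha'}K_\alpha^2\big(2(s_\alpha-w_\alpha)^2+\sigma^2\big)+o(1).\ }$$
*The function $L_\alpha$ is continuous and at least $L$. It equals $L$ for $\tau\le T_\alpha$, and for all $\tau$ if $\kappa=0$.*

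Both theorems are proved in Appendix D. With $L_\alpha=L$ these are the gradient drift and the diffusion coefficient in Proposition 3.5 of Corlouer et al.

## 4 State-dependent noise predicts and delays feature learning

The prediction that diffusion peaks before learning now holds along the actual trajectory.

**Corollary 4.1 (Diffusion peak).** *In the setting of Theorem 3.2, let $\sigma=0$ and $T_\alpha<T$. Let $t^\star$ maximize $D_{\alpha\alpha}(\theta_t)$ over $t\le T\epsilon^{2-L}$. Then, in probability,*
$$w_\alpha(t^\star)\to w^\star_\alpha=\frac{2L-2}{3L-2}\,s_\alpha.$$
*For $w_\alpha^\star<w<s_\alpha$, the first time at which $w_\alpha\ge w$ is*
$$t^\star+\int_{w^\star_\alpha}^{w}\frac{dv}{Lv^{2-2/L}(s_\alpha-v)}+o(1).$$

The proof is in Appendix D.4. Sampling noise also changes when the modes arrive.

**Proposition 4.2 (Delay without label noise).** *Let $\sigma=0$ and $r\ge2$. For almost every $\Theta$, as $\kappa\to\infty$,*
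$$\boxed{\ T_2-T_1\asymp\kappa^{L/(3L-4)}.\ }$$

The proof is in Appendix E. The exponent comes from two competing effects. Noise damps the last dormant layer, but it also shifts the learned mode into the last layer, which weakens the damping. Corlouer et al. observed in experiments that SGD learns modes later than gradient descent, and this proposition supplies a mechanism for such a delay.

## 5 Label noise stops feature learning above a threshold

With label noise, both outer dormant layers decay, and the decay does not weaken over time.

**Theorem 5.1 (Noise threshold).** *Let $\sigma>0$ and $r\ge2$. For almost every $\Theta$ there are constants $0<\kappa_0\le\kappa_1<\infty$ and $T_*<\infty$ such that the following limits hold in probability.*

*(i) **Weak noise.** If $\beta\le\kappa_0\epsilon^{L-2}$, then $W(T_*\epsilon^{2-L})\to M$.*

*(ii) **Strong noise.** If $\kappa_1\epsilon^{L-2}\le\beta\le\epsilon^\gamma$ for some fixed $\gamma>0$, then for every $T>T_1$ and $N>L-2$,*
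$$\boxed{\ \sup_{T\epsilon^{2-L}\le t\le\epsilon^{-N}}|W(t)-M_1|\to0.\ }$$

The proof is in Appendix F. In case (ii) the excess loss stays near $\frac12\sum_{\alpha\ge2}s_\alpha^2$. Gradient flow from the same initialization makes it $o(1)$ in time $O(\epsilon^{2-L})$.

The loss of balance is also substantial. Appendix F shows that the gains of stage $1$ have a unique equilibrium, which attracts every solution. At this equilibrium
$$L_1=(d_0\tilde d)^{1/L}\Big(L-2+\frac1{d_0}+\frac1{\tilde d}\Big),\qquad\tilde d=d_L+\sigma^{-2}\sum_{\alpha\ge2}s_\alpha^2 .$$
Hence the balanced formula can underestimate the diffusion of a learned mode by a factor that grows with the dimension.

## 6 Discussion

The modewise description of SGD does not need balance or alignment as hypotheses. It is accurate during each drop of the loss. Whether and when the next drop occurs is decided on the plateau, where the noise of the learned modes acts on the dormant weights.

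**Limitations.** The results are asymptotic at fixed widths, and the constants depend on $\Theta$. We do not treat depth two or repeated singular values. Theorem 3.3 gives leading coefficients and does not resolve the $O(\beta)$ part of $\mu_\alpha$. Theorem 5.1 locates the threshold up to constants and covers polynomially long times only.

**Future directions.** It would be interesting to decide whether the number of modes learned by (5) is monotone in $\kappa$. Another question is whether a similar threshold exists in deep ReLU networks.

## Appendix A. Setup

Constants $c,C>0$ may depend on all fixed data. We write $Vh$ for the derivative of $h$ along a vector field $V$, and $\partial^2h[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_i\partial_jh$.

### A.1 Symmetry

Let $\mathcal G_k\subset\mathcal G$ fix the first $k$ units of each hidden layer. Write $\theta=(A,z)$, where $z$ collects the weights that touch a hidden unit of index greater than $k$. The subspace $\mathcal N_k=\{z=0\}$ is the fixed set of $\mathcal G_k$. We use two consequences.

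**(S1)** An equivariant map preserves the fixed set of every subgroup. In particular, a $\mathcal G_k$-equivariant map or vector field preserves $\mathcal N_k$ and every $\mathcal G_k$-rotated copy of $\mathcal N_{k+1}$.

**(S2)** A smooth $\mathcal G_k$-invariant function satisfies $h(A,z)=h(A,0)+O(|z|^2)$. This is (S1) applied to $\nabla h$.

### A.2 Results on differential equations

**(O1)** (Falconer, 1983; see also Katzenberger, 1991.) Let $\Gamma$ be a smooth manifold of equilibria of a smooth vector field. Suppose that at each point of $\Gamma$ the linearization has $\operatorname{codim}\Gamma$ eigenvalues with negative real part. Then the points whose orbits converge to a point of $\Gamma$ form an open set, on which the limit map is smooth. This map is the identity on $\Gamma$ and is constant on orbits, so it is a submersion. For a gradient field, its differential on $\Gamma$ is the orthogonal projection onto $T\Gamma$.

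**(O2)** (Shub, 1987, Theorem III.7, applied as in Lee et al., 2019.) For a smooth vector field, the points whose orbits converge to an equilibrium having an eigenvalue with positive real part form a null set.

**(O3)** (Łojasiewicz, 1963.) Let $f$ be analytic on a sphere and $f_\infty\in\mathbb R$. There is $\vartheta\in[\frac12,1)$ such that $|f-f_\infty|^\vartheta\le C|\operatorname{grad}f|$ wherever $|f-f_\infty|$ is small.

### A.3 An Itô formula for both models

Let $\chi$ list the standardized entries of $\frac1b\sum_nX_nX_n^\top-I$ on and above the diagonal and, if $\sigma>0$, those of $\frac1b\sum_n\xi_nX_n^\top$. These variables are centered, uncorrelated and subexponential. We have
$$V_E=V_0+b^{-1/2}\sum_{i\ge1}\chi_iV_i,\qquad V_0=-\nabla\mathcal L,\qquad\Sigma=\sum_{i\ge1}V_iV_i^\top,$$
with finitely many polynomial $\mathcal G$-equivariant fields $V_i$. We realize (3) as $d\theta=V_0dt+\sqrt\beta\sum_iV_idB^i$.

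Every time horizon below is at most a power of $1/\eta$. In (1) we may therefore replace $\chi$ by $\chi\mathbf 1\{|\chi|\le\log^2\eta\}$. With probability tending to one this leaves the trajectory unchanged, and it changes each moment of $\chi$ by less than any power of $\eta$.

Say that a smooth function $h$ is *controlled by* $q$ on a set if, for $\theta$ in that set, the derivatives of orders one to three of
$$\mathbf t\mapsto h\Big(\theta+\sum_{i\ge0}\mathbf t_iV_i(\theta)\Big)\tag{7}$$
are $O(q(\theta))$ on a fixed neighborhood of $\mathbf t=0$.

**Lemma A.1.** *While $\theta_t$ stays in such a set, $h(\theta_t)$ is the sum of a martingale and the time integral of a drift*
$$V_0h+\tfrac\beta2\partial^2h[\Sigma]+O\big(\beta|\partial^2h[V_0,V_0]|+\beta^2q\big).$$
*The martingale has variance rate $O\big(\beta\sum_{i\ge1}|V_ih|^2+\beta^3q^2\big)$. In particular, the drift is $V_0h+O(\beta q)$ and the variance rate is $O(\beta q^2)$.*

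*Proof.* For (3) this is Itô's formula. For (1), expand (7) at $\mathbf t=\eta(1,b^{-1/2}\chi)$ and use $\mathbb E|\mathbf t|^j=O(\eta^j)$. Expand to second order for the mean and to first order for the variance. ∎

Applied to a random process, $o(1)$ means convergence to zero in probability, uniformly on the interval under discussion. By Doob's inequality, a martingale with total variance $o(1)$ is $o(1)$.

We repeatedly stop the process when an a priori bound fails, and then show that the bound holds with room to spare. Overshoots are harmless, since one step changes $h$ by $o(q)$. Once a quantity is known to be $o(1)$, we also stop when it exceeds a suitable deterministic null sequence.

## Appendix B. The plateau system; proof of Proposition 3.1

The gains follow the gradient flow of a nonnegative function on a closed submanifold, so they exist for all time. They do not depend on $Q$. In stage $r$ the equation for $Q$ is linear and does not blow up.

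Fix $k<r$. Write $s=s_{k+1}$, $R=s\oplus R^\sharp$ and $f(Q)=\langle R,Q_L\cdots Q_1\rangle$. The equation for $Q$ is
$$Q'=\nabla f(Q)-\Lambda(\tau)Q,$$
where $\Lambda(\tau)$ is a smooth family of $\mathcal G_k$-equivariant linear maps. In the blocks $Q_l=\begin{pmatrix}g_l&\mathbf b_l^\top\\\mathbf c_l&Q_l^\sharp\end{pmatrix}$, with $g_l$ scalar, the assumption $L\ge3$ gives
$$f=s\prod_lg_l+s\sum_{l<L}\mathbf b_{l+1}^\top\mathbf c_l+\mathbf c_L^\top R^\sharp\mathbf b_1+O(|Q-e|^3).\tag{8}$$
On the sphere $|Q|^2=L$, the Hessian of $f$ at $e$ is $\nabla^2f(e)-sI$. Its kernel consists of the directions $\mathbf b_{l+1}=\mathbf c_l$, which span the tangent space of $\mathcal G_ke$. Its other eigenvalues are among $-2s$, $-s$ and $-s\pm s_j$ with $j>k+1$. Thus $\mathcal G_ke$ is a nondegenerate manifold of maxima.

### B.1 Regular blow-up

Put $Z^Q_l=P_lQ_lP_{l-1}$ for $l\ge1$, and $Z^b_l=P_{l-1}Q_l^\top p_l$ for $l\ge2$. The *outcome* of a regular blow-up is the pair formed by $T_{k+1}$ and the next dormant network. The latter is defined up to $\mathcal G_{k+1}$.

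**Lemma B.1.**

*(a) At a regular blow-up, $p_l$ and $Z^Q$ converge, and $Z^b\to0$.*

*(b) Regular blow-up is an open condition on $(\kappa,T_k,a(T_k),Q(T_k))$, and the outcome depends continuously on these data.*

*(c) Fix $\kappa$, $T_k$ and $a(T_k)$. The values $Q(T_k)$ whose outcome lies in a given $\mathcal G_{k+1}$-invariant null set form a null set.*

*Proof.* We work in a rotating frame in which $p_l=e_1$, that is, on the slice $\mathcal S=\{\mathbf c_l=0,\ g_l>0\text{ for }l<L\}$. To an equivariant field $V$ add the infinitesimal hidden rotation with generators
$$\begin{pmatrix}0&\varphi_l^\top\\-\varphi_l&0\end{pmatrix},\qquad\varphi_0=0,\quad\varphi_l=(V\mathbf c_l+Q_l^\sharp\varphi_{l-1})/g_l .$$
The resulting field $\tilde V$ is tangent to $\mathcal S$ and $\mathcal G_{k+1}$-equivariant. It has the same degree of homogeneity as $V$.

Split a point of $\mathcal S$ as $g_1\hat A+z^\sharp$, where $z^\sharp=(Q^\sharp,\mathbf b)$ and $\mathbf b=(\mathbf b_2,\dots,\mathbf b_L)$. On $\mathcal S$ we can identify $z^\sharp$ with $(Z^Q,Z^b)$. At $e+z^\sharp$, equation (8) gives $\varphi_l=s\mathbf b_{l+1}$ to first order for $V=\nabla f$. Hence
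$$\widetilde{\nabla f}\,z^\sharp=-s(0,\mathbf b)+O(|z^\sharp|^2).\tag{9}$$

Put $\varsigma=1/g_1$ and $du=g_1^{L-2}d\tau$. Let $G$ be the field $\widetilde{\nabla f}-\varsigma^{L-2}\tilde\Lambda(\tau)$ evaluated at $\hat A+\varsigma z^\sharp$. With superscripts for components, the equations become
$$\frac{d\varsigma}{du}=-\varsigma G^{g_1},\quad\frac{d\hat A}{du}=G^{A}-G^{g_1}\hat A,\quad\frac{dz^\sharp}{du}=\frac{G^{z}}\varsigma,\quad\frac{d\tau}{du}=\varsigma^{L-2}.$$
By (S1), $G^z$ vanishes at $\varsigma=0$, so this system is smooth there. The points with $\varsigma=0$, $\hat A=e$ and $\mathbf b=0$ form a manifold of equilibria parametrized by $(\tau,Q^\sharp)$. The linearization is block triangular. Its normal eigenvalues are $-s$ for $\varsigma$, negative eigenvalues of the spherical Hessian for $\hat A$, and $-s$ for $\mathbf b$. So (O1) applies.

At a regular blow-up, $(\varsigma,\hat A,\varsigma z^\sharp)\to(0,e,0)$. This point is linearly stable in these variables, so the convergence is exponential in $u$. By (9),
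$$dz^\sharp/du=-s(0,\mathbf b)+O(e^{-cu}|z^\sharp|).$$
Therefore $z^\sharp$ is bounded, $Q^\sharp$ converges and $\mathbf b\to0$. The frame has angular velocity $O(e^{-cu})$, so it converges too. This proves (a), and shows that the orbit lies in the basin given by (O1).

Adding $\kappa$ and $a$ as variables and applying (O1) again proves (b).

For (c), consider the pairs $(\tau,Q)$ with outcome in the given null set. In the basin they form a null set, because the limit map is a submersion. The action map $\mathcal G_k\times\mathcal S\to\{Q\}$ is also a submersion, so they form a null set in the union of the rotated basins. Every such pair reaches this union under the flow, so the whole set is null. Finally, a flow-invariant null set meets the transversal $\{\tau=T_k\}$ in a null set. ∎

### B.2 Irregular initial values

**Lemma B.2.** *Fix $\kappa$, $T_k$ and $a(T_k)$. The values $Q(T_k)$ that blow up irregularly form a null set. If $\kappa=0$, so do those that do not blow up.*

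*Proof.* Write $Q=\rho\phi$ with $|\phi|^2=L$. Put $v=\rho^{2-L}$ and $d\tau=v\,du$. Then
$$\frac{d\phi}{du}=\operatorname{grad}f(\phi)+O(v),\qquad\frac{dv}{du}=-(L-2)v\big(f(\phi)+O(v)\big),\qquad\frac{d\tau}{du}=v.\tag{10}$$
This system is smooth across $v=0$. Suppose that $Q$ blows up at $T<\infty$, so that $v\to0$. We have
$$\frac{d}{du}f(\phi)\ge\tfrac12|\operatorname{grad}f|^2-Cv^2,\qquad\int v^2du=\int v\,d\tau<\infty.$$
Hence $f(\phi)$ has a limit $f_\infty$, and $f(\phi)\le f_\infty+C\int_\tau^Tv$.

If $f_\infty\le0$, integrating $dv/d\tau$ gives $v(\tau)\le C(T-\tau)\sup_{[\tau,T)}v$, which is impossible near $T$. So $f_\infty>0$. It follows that $v\asymp T-\tau$, that $u\to\infty$, and that $\int_\tau^Tv\asymp v^2$.

For large $C'$, the function $h=f_\infty-f(\phi)+C'\int_\tau^Tv$ decreases to zero and satisfies $-dh/du\ge\frac12(|\operatorname{grad}f|^2+v^2)$. By (O3), $h^\vartheta\le C(|\operatorname{grad}f|+v)$. Therefore $|d\phi/du|\le-C\,d(h^{1-\vartheta})/du$, and $\phi$ converges to a point with $\nabla f(\phi)=f_\infty\phi$.

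This equation gives $\phi_l\phi_l^\top=\phi_{l+1}^\top\phi_{l+1}$. After a hidden rotation and removal of zero units, we can write $\phi_L=\hat UJ$, $\phi_1=J\hat V^\top$, and $\phi_l=J$ otherwise. Here $J$ is positive diagonal, and $\hat U,\hat V$ have orthonormal columns. The equations for $l=1$ and $l=L$ say that corresponding columns are singular pairs of $R$ with positive singular values $s_{j_i}$. So $f=\sum_is_{j_i}J_{ii}^L$ and $\sum_iJ_{ii}^2=1$.

If $J$ has at least two entries, $f$ has positive second derivative as mass moves between $J_{11}^2$ and $J_{22}^2$, because $L>2$. If $J$ has one entry and $s_{j_1}<s$, rotating both singular vectors towards $e_1$ by an angle $\psi$ gives $f=s_{j_1}\cos^2\psi+s\sin^2\psi$. In both cases (10) has a positive eigenvalue at the limit. In the remaining case the blow-up is regular. By (O2) and transversality of $\{\tau=T_k\}$, the irregular initial values form a null set.

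Now let $\kappa=0$. Euler's identity gives $(|Q|^2)'=2Lf$, and $f/|Q|^L$ is nondecreasing. So $Q$ blows up if $f$ is ever positive. Otherwise $|Q|$ is nonincreasing. The points of a ball about the origin that do not blow up thus form a forward-invariant set of finite measure. The flow preserves volume, since the multilinear function $f$ is harmonic. By Poincaré recurrence, almost every point of this set is recurrent, and hence critical for $f$. The critical points of a nonconstant polynomial form a null set. ∎

*Proof of Proposition 3.1.* We claim that, for each fixed $(T_k,a(T_k))$, almost every $Q(T_k)$ leads only to regular blow-ups. This is trivial for $k=r$. Suppose it holds for $k+1$. The gains at time $T_{k+1}$ are a function of $T_{k+1}$, so the bad outcomes of stage $k$ form a null set by Fubini's theorem. Lemmas B.1(c) and B.2 then give the claim for $k$. The case $k=0$ is the first assertion.

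For $\kappa=0$, the same induction shows that almost every $\Theta$ has $r$ regular blow-ups. Lemma B.1(b) extends this to small $\kappa$, with bounded blow-up times. ∎

## Appendix C. The noise-induced drift near a saddle

### C.1 Coordinates

Fix $1\le k\le r$, and let $\Gamma_0=\{\theta\in\mathcal N_k:W=M_k\}$. Its points have layers $A_l\oplus0$ with invertible $k\times k$ blocks $A_l$. We work near a compact subset of $\Gamma_0$. Write $z=(Q,\omega)$, where $Q$ consists of the lower right blocks of the layers and $\omega$ of the off-diagonal blocks that belong to $z$.

Let $W_{[k]}$ be the best rank-$k$ approximation of $W$, which is smooth here. Define
$$\mathcal L_k=\tfrac12|M-W_{[k]}|^2,\qquad\mathcal E=\mathcal L_k-\tfrac12|R|^2,\qquad x=\big((W_{[k]}-M_k)_{ij}\big)_{\min(i,j)\le k}.$$
The vector $x$ is a coordinate on rank-$k$ matrices near $M_k$. For $i,j>k$ we have $(W_{[k]})_{ij}=\sum_{\alpha\le k}x_{i\alpha}x_{\alpha j}/s_\alpha+O(|x|^3)$. Thus $\mathcal E$ is a function of $x$, and
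$$\mathcal E=\tfrac12|x|^2-\sum_{\alpha\le k<j\le r}\frac{s_j}{s_\alpha}x_{j\alpha}x_{\alpha j}+O(|x|^3).\tag{11}$$
The quadratic form is positive definite. Varying the first and last layers shows that $x$ is a submersion, even after restriction to $\mathcal N_k$. So $\Gamma=\{x=0\}$ is a manifold, and $\mathcal E\asymp|x|^2\asymp|\nabla\mathcal L_k|^2$.

Let $\Phi$ be the limit map of $-\nabla\mathcal L_k$ onto $\Gamma$, given by (O1). It is equivariant. Let $y$ consist of the upper left $k\times k$ blocks of the first $L-1$ layers of $\Phi(\theta)$, and let $\zeta$ be the $z$-component of $\Phi(\theta)$. We identify $y$ with a point of $\Gamma_0$.

By (S2), the $z$-directions are tangent to $\Gamma$ along $\Gamma_0$. Hence $(x,y,\zeta)$ is a chart. Under $\mathcal G_k$, the coordinates $x,y$ are invariant and $\zeta$ is equivariant. Moreover $\zeta=z$ on $\Gamma$, and $\zeta=z+O((|x|+|z|)|z|)$ in general. When using the chart, we write $(Q,\omega)$ for the components of $\zeta$, and regard $f$ as a function of $\zeta$ that ignores $\omega$.

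**Lemma C.1.** *Write $V_0=-\nabla\mathcal L_k+U$. The first term does not move $y$ or $\zeta$.*

*(a) In the chart, $U=(0,0,\nabla f(\zeta))+O(|x||\zeta|^{L-1}+|\zeta|^L)$.*

*(b) The set $\{x=0,\ \omega=0\}$ consists of the block-diagonal networks $A\oplus Q$ with $A\in\Gamma_0$. On it, $V_0=U$ fixes $A$ and moves $Q$ by gradient flow for the teacher $R$.*

*Proof.* For $0\le l\le L$ put $\Pi_l=W_l\cdots W_1\,W_{[k]}^+\,W_{>l}$, where $+$ denotes the pseudoinverse. These are projections of rank $k$, and $\Pi_lW_l=W_l\Pi_{l-1}$. Therefore the matrices $\tilde Q_l=(I-\Pi_l)W_l(I-\Pi_{l-1})$ satisfy
$$\tilde Q_L\cdots\tilde Q_1=(I-\Pi_L)W=W-W_{[k]}.$$
On $\mathcal N_k$ the ranges of $\Pi_l$ and $W_l$ agree, so $\tilde Q_l=0$. On $\Gamma_0$, $\Pi_l$ is the projection onto the first $k$ coordinates, so the differential of $\tilde Q_l$ extracts the lower right block. Consequently
$$W-W_{[k]}=O(|z|^L),\tag{12}$$
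with leading term $0\oplus Q_L\cdots Q_1$ along $\Gamma_0$. Now
$$\mathcal L-\mathcal L_k=-\langle M,W-W_{[k]}\rangle+\tfrac12|W-W_{[k]}|^2 .$$
This smooth function vanishes to order $L$ on $\mathcal N_k$, and its leading term along $\Gamma_0$ is $-f$. Differentiating gives (a). Part (b) follows from the formula for $V_0$ on block-diagonal networks. ∎

For $k=0$ there are no variables $x,y,\omega$. We set $\zeta=Q=\theta$, $\mathcal E=0$ and $U=V_0$, and the lemma remains true.

### C.2 The drift

On $\Gamma$ let $\mathsf P=\partial\Phi$ be the orthogonal projection onto $T\Gamma$, and put $F=\frac12\partial^2\Phi[\Sigma]$. Let $N_{ij}=\nabla W_{ij}$ and $\nu=\sigma^2I+(0\oplus RR^\top)$. Extend the potential $S$ to all networks by
$$S=\sum_{i,j}\nu_{ii}|N_{ij}|^2=\sum_l\operatorname{tr}(W_{>l}^\top\nu W_{>l})\,|W_{<l}|^2.\tag{13}$$
Write $\approx$ for equality up to $O(|z|^2)$.

**Lemma C.2.** *On $\Gamma$ we have $V_i\Phi\approx0$ for all $i$. At points of $\Gamma$ where $y$ is diagonal with gains $a$,*
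$$F\approx-\tfrac14\mathsf P\nabla S\approx-\tfrac14\nabla\Big(S-\sum_{\alpha\le k}\lambda_\alpha W_{\alpha\alpha}\Big),$$
*with multipliers $\lambda_\alpha$ that depend only on $a$. Up to the same error, the $A$- and $Q$-components of $\kappa F$ are the terms of (5) that contain $\kappa$, and the $\omega$-component is linear in $\omega$.*

*Proof.* Let $I,J$ range over pairs $(i,j)$ with $\min(i,j)\le k$. By (12), $N_I-\nabla x_I=O(|z|^{L-1})$ throughout the neighborhood. The same bound holds for its derivative along $N_J$, because $N_J$ is tangent to $\mathcal N_k$. For $i,j>k$ we have $(W_{[k]})_{ij}=O(|x|^2)$, so $N_{ij}\approx0$ on $\Gamma$. Each $V_i$ is a combination of the $N_{ij}$, and $\mathsf P\nabla x_I=0$. This proves the first claim. Since $\Delta\approx0\oplus R$ on $\Gamma$, equation (2) also gives
$$\Sigma\approx\sum_{\min(i,j)\le k}\nu_{ii}N_{ij}N_{ij}^\top.\tag{14}$$

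Now let $y$ be diagonal. By (S2), the matrices $W_{>l}W_{>l}^\top$ and $W_{<l}^\top W_{<l}$ are diagonal up to $O(|z|^2)$. This has two consequences. First, the Gram matrix
$$\mathsf K_{ij,i'j'}=\langle N_{ij},N_{i'j'}\rangle=\sum_l(W_{>l}W_{>l}^\top)_{ii'}(W_{<l}^\top W_{<l})_{jj'}$$
is diagonal up to the same error. Second,
$$\nabla^2W_{ji}\,N_{ij}\approx0\qquad(i\ne j).\tag{15}$$
Indeed, the layers of $N_{ji}$ are built from $e_j^\top W_{>l}$ and $W_{<l}e_i$. Each term in their derivatives along $N_{ij}$ contains a factor $(W_{>l'}W_{>l'}^\top)_{ji}$ or $(W_{<l'}^\top W_{<l'})_{ji}$.

As in Li et al. (2022), differentiate the identity $\partial\Phi\,\nabla\mathcal L_k=0$ twice, here in the direction $\sum_It_I\nabla x_I$. With $\mathsf H$ the Hessian of (11), we obtain
$$\sum_{I,J}t_I\,\mathsf X_{IJ}\,(\mathsf{HK}t)_J\approx0,\qquad\mathsf X_{IJ}=\partial^2\Phi[N_I,N_J]+\mathsf P\,\nabla^2W_J\,N_I .$$
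By (11), $\mathsf H$ couples $(i,j)$ only with itself and with $(j,i)$. Restrict $t$ to one such block, of size one or two. There $\mathsf X$ is symmetric up to $O(|z|^2)$ by (15), so
$$\mathsf X\,\mathsf{HK}+(\mathsf{HK})^\top\mathsf X\approx0.$$
The matrix $\mathsf{HK}$ has positive eigenvalues, being a product of positive definite matrices. This Lyapunov equation therefore forces $\mathsf X\approx0$ on the block. In particular $\partial^2\Phi[N_I,N_I]\approx-\frac12\mathsf P\nabla|N_I|^2$. Together with (14) this gives $F\approx-\frac14\mathsf P\nabla S$.

Write $\mathsf P\nabla S=\nabla S-\sum_I\lambda_I\nabla x_I$. The multipliers are invariant functions, so by (S2) we may evaluate them at $z=0$. There $\nabla S$ is diagonal, and only the indices $(\alpha,\alpha)$ occur. This proves the second formula, and identifies the $A$-component of $F$ as $-\frac14\operatorname{grad}S(a)$.

It remains to find the quadratic part in $z$ of $S-\sum_\alpha\lambda_\alpha W_{\alpha\alpha}$. Change the sign of all coordinates beyond the $k$-th in every layer, including input and output. This preserves the function, fixes the diagonal $A$ and $Q$, and negates $\omega$. So there are no mixed terms in $Q$ and $\omega$. Evaluating (13) at $A\oplus Q$, the terms quadratic in $Q$ are
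$$G_2^>|Q_1|^2+G^<_{L-1}\operatorname{tr}\big(Q_L^\top(\sigma^2I+RR^\top)Q_L\big).$$
Their gradient, multiplied by $-\kappa/4$, gives the decay terms in (5). ∎

## Appendix D. Proofs of Theorems 3.2 and 3.3 and Corollary 4.1

We prove the following by induction, for every $k$ with $T_k<\infty$.

**(E$_k$)** There is a stopping time $t$ with $\epsilon^{L-2}t\to T_k$ at which, after a hidden rotation known at that time, $A$ converges to the diagonal network with gains $a(T_k)$, and $z/\epsilon\to(Q(T_k),0)$.

This holds for $k=0$ with $t=0$. Assume (E$_k$) and apply the rotation to the rest of the trajectory, which leaves the dynamics unchanged. For use in Appendix F, when $k=0$ we assume only that $\beta\le\epsilon^\gamma$ for some $\gamma>0$.

### D.1 The plateau

Fix $T'\in(T_k,T_{k+1})$. Stop at slow time $T'$, or when $|\zeta|/\epsilon$ exceeds $1+\sup_{[T_k,T']}|Q|$, or when $(x,y)$ leaves a small neighborhood of the path $(0,a(\tau))$.

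Let $k\ge1$. Lemma C.1 gives
$$V_0\mathcal E\le-c\mathcal E+C|\zeta|^{2L-2}.\tag{16}$$
Since $\partial^2(\mathcal E^2)=O(\mathcal E)$, the drift of $\mathcal E^2$ is at most
$$-c\mathcal E^2+C(\beta+\epsilon^{2L-2})\mathcal E+C\beta^2\le C\epsilon^{2L-4}.$$
The interval has length $O(\epsilon^{2-L})$. The maximal inequality for nonnegative supermartingales then gives $x=o(1)$.

The function $y$ is controlled by $1$, and $\zeta$ is controlled by $|\zeta|$ by (S1). Each of $V_i\zeta$, $\partial^2\zeta[V_0,V_0]$ and $\partial^2\zeta[\Sigma]$ vanishes at $\zeta=0$. Each therefore equals its linearization in $\zeta$ at $(0,y,0)$, up to $o(\epsilon)$. The first two linearizations vanish by Lemmas C.1 and C.2. Similarly, $V_iy$ and $\partial^2y[V_0,V_0]$ are $o(1)$, and $V_0y=O(\epsilon^{L-1})$.

By Lemma A.1, the martingale parts of $y$ and $\hat\zeta=\zeta/\epsilon$ are $o(1)$. Up to $o(1)$, these processes satisfy the integral form of
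$$y'=\kappa F^y(y,0),\qquad\hat\zeta'=\nabla f(\hat\zeta)+\kappa\,\partial_\zeta F^\zeta(y,0)\hat\zeta$$
in slow time. By Lemma C.2, $y=a(\tau)$ and $\hat\zeta=(Q(\tau),0)$ solve this smooth system. Gronwall's inequality gives uniform convergence to this solution, and early stopping has vanishing probability.

For $k=0$ the same conclusion is immediate. The drift of $\theta$ is $\nabla f(\theta)+o(\epsilon^{L-1})$, and its martingale has total variance $O(\beta\epsilon^{2L-2}\epsilon^{2-L})=o(\epsilon^2)$.

If $T_{k+1}=\infty$, the induction ends here. Otherwise let $T'\uparrow T_{k+1}$ slowly enough with $\epsilon$ that the convergence persists and $\epsilon|Q(T')|\to0$. Call the resulting time $t_-$. By a fixed rotation, we may assume that the limits of the $p_l$ in the plateau system are $e_1$.

### D.2 The escape

Write $\zeta=\rho\phi$ with $|\phi|^2=L$. Put $s=s_{k+1}$, $m=s-f(\phi)$ and $H=\mathcal E+m$. The $\omega$-directions only add the eigenvalue $-s$ to the spherical Hessian of Appendix B. So near $\mathcal G_ke$,
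$$m\asymp\operatorname{dist}(\phi,\mathcal G_ke)^2\asymp|\operatorname{grad}f(\phi)|^2 .$$

Define $p_l$, $Z^Q$ and $Z^b$ from the $Q$-component of $\zeta$. Let $Z^\omega$ be obtained by applying $P_l$ to each block of $\omega$ on its dormant side. Put $Z=(Z^Q,Z^b,Z^\omega)$ and $Z^\perp=(Z^b,Z^\omega)$.

After a rotation making $p_l=e_1$, $Z$ is the component of $\zeta$ normal to $\mathcal N_{k+1}$. Near the cone over $\mathcal G_ke$, the map $Z$ is smooth and homogeneous of degree one. It vanishes exactly on the rotated copies of $\mathcal N_{k+1}$, and $\zeta$ is at distance $|Z|$ from one of them.

The derivative of $Z$ is bounded. Section D.1 and Lemma B.1(a) therefore give, at time $t_-$,
$$\rho\to0,\quad\rho/\epsilon\to\infty,\quad H\to0,\quad y\to a(T_{k+1}),\quad\phi\to e,\quad Z/\epsilon\to(Q^{\rm new},0,0),\tag{17}$$
where $Q^{\rm new}$ is the next dormant network.

**Lemma D.1.** *Let $H,\rho\le\delta$ for a small constant $\delta$. Then $H$, $y$, $\phi$ and $\log\rho$ are controlled by $1$, and $Z$ is controlled by $|Z|$. For $k=0$ these bounds gain a factor $\rho^{L-2}$. Moreover,*
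$$V_0\log\rho=\rho^{L-2}\big(s+O(\sqrt H+\rho)\big),\qquad V_0(y,\phi)=O(\rho^{L-2}\sqrt H),\qquad V_0H\le-c\rho^{L-2}H,$$
$$V_0Z=\rho^{L-2}\Big(-s(0,Z^b,0)+O\big(\rho|Z^\perp|+\sqrt H\,|Z|\big)\Big).$$

*Proof.* The map $\theta\mapsto\theta+\sum_i\mathbf t_iV_i(\theta)$ is equivariant. By (S1), it sends $\zeta$ to $\rho\,\Xi(\mathbf t,x,y,\rho,\phi)$, where $\Xi$ is smooth up to $\rho=0$ and equals $\phi$ at $\mathbf t=0$. Also $Z(\Xi)=0$ whenever $Z(\phi)=0$, so the $\mathbf t$-derivatives of $Z(\Xi)$ are $O(|Z(\phi)|)$. This proves the control statements. For $k=0$ we have $V_i=O(\rho^{L-1})$, so $\Xi-\phi$ contains the factor $\rho^{L-2}$.

By Lemma C.1(a), $\hat U=\rho^{1-L}U(x,y,\rho\phi)$ is smooth up to $\rho=0$. It equals $(0,0,\nabla f(\phi))$ when $x=0$ and $\rho=0$. By Lemma C.1(b), when $H=0$ its $x$- and $y$-components vanish and its $\zeta$-component is parallel to $\phi$. These facts give the first two estimates.

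They also show that $U^x=O(\rho^{L-1}\sqrt H)$, and that the part of $\hat U^\zeta$ tangent to the sphere is $\operatorname{grad}f(\phi)+O(|x|+\rho\sqrt m)$. Hence
$$V_0m\le\rho^{L-2}(-cm+C\mathcal E),\qquad V_0\mathcal E\le-c\mathcal E+C\rho^{2L-2}H .$$
For small $\delta$, their sum gives the third estimate.

For the last estimate, rotate so that $p_l=e_1$. Then $|\phi-e|=O(\sqrt m)$, since points of $\mathcal G_ke$ are determined by their vectors $p_l$. We have $V_0Z=\rho^{L-1}\Upsilon$ with $\Upsilon=\partial Z(\phi)\hat U^\zeta$. This formula defines a smooth function for all $\phi$ near $e$, and it vanishes for $\phi\in\mathcal N_{k+1}$ by (S1). Thus
$$\Upsilon=\partial_\phi\Upsilon(0,y,\rho,e)\,Z(\phi)+O\big(\sqrt H\,|Z(\phi)|\big).$$
The derivative annihilates the $Z^Q$-directions. Indeed, along them the network has three diagonal blocks, the $p_l$ do not move, and the velocity of the third block has order $L-1\ge2$. On the other directions, the derivative is within $O(\rho)$ of its value at $\rho=0$. That value is $-s$ on $Z^b$ by (9), and zero on $Z^\omega$. ∎

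From time $t_-$, define the clock $du=\rho^{L-2}dt$. Put $dn=\beta\,dt$ if $k\ge1$, and $dn=\beta\,du$ if $k=0$. Stop when $\rho\ge\delta$, or earlier if one of the following bounds fails:
$$H\le\delta,\quad|y-a(T_{k+1})|\le\delta,\quad|Z|\le(|Q^{\rm new}|+1)\epsilon,\quad\Big|\log\frac{\rho_t}{\rho_{t_-}}-\int_{t_-}^tV_0\log\rho\Big|\le1 .$$
By Lemmas A.1 and D.1, the noise contributes drift $O(dn)$ and variance $O(dn)$ to each of $H$, $y$, $\phi$, $\log\rho$, $Z/\epsilon$ and $|Z^\perp|^2/\epsilon^2$.

For small $\delta$ and $t'\le t$, the last bound gives $\rho_t\ge c\rho_{t'}e^{s(u_t-u_{t'})/2}$. Therefore
$$\int\rho\,du\le C,\qquad u\le C\log(1/\epsilon),\qquad\int e^{c'u}dt\le C\rho_{t_-}^{2-L}=o(\epsilon^{2-L})$$
for small $c'>0$. Decreasing $c'$ if necessary, we get $\int e^{c'u}dn\to0$ in both cases. In particular, all the noise contributions are $o(1)$.

By the third estimate of Lemma D.1, $e^{c'u}H-C\int e^{c'u}dn$ is a supermartingale. The maximal inequality and (17) give $\sup e^{c'u}H=o(1)$, and so $\int\sqrt H\,du=o(1)$. Hence $y$ and $\phi$ move by $o(1)$.

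Next, the drift of $|Z^\perp|^2/\epsilon^2$ is at most
$$C\big(\rho|Z^\perp|^2/\epsilon^2+\sqrt H\big)\,du+C\,dn .$$
Gronwall's inequality gives $Z^\perp=o(\epsilon)$. The last estimate of Lemma D.1 then shows that $Z^Q$ moves by $o(\epsilon)$.

Thus, with probability tending to one, the process stops because $\rho$ reaches $\delta$. This happens at a time $t_+=t_-+o(\epsilon^{2-L})$.

### D.3 The drop

At time $t_+$, apply a rotation $I+o(1)$ that makes $p_l=e_1$. Then $\theta\to\operatorname{diag}(a(T_{k+1}))\oplus\delta e$. Let $z^+$ be the component of $\theta$ normal to $\mathcal N_{k+1}$. The inverse chart is smooth, preserves $\mathcal N_{k+1}$ by (S1), and has $z=\zeta$ on $\Gamma$. Linearizing it at the limit point gives
$$z^+/\epsilon\to(Q^{\rm new},0).$$

On any bounded interval after $t_+$, Lemma A.1 and Gronwall's inequality show that $\theta_t$ converges to the gradient flow started at the limit point. That flow is diagonal. It keeps the first $k$ modes fixed and moves mode $k+1$ by (4).

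The function $z^+$ is controlled by $|z^+|$. Along the diagonal flow, the linearized equation for $z^+$ has $(Q^{\rm new},0)$ as a constant solution. This is again because a third diagonal block has velocity of order $L-1\ge2$. So $z^+/\epsilon\to(Q^{\rm new},0)$ uniformly on the interval. Letting its length tend to infinity sufficiently slowly proves (E$_{k+1}$).

### D.4 Conclusion

*Theorem 3.2.* Define $t_{k+1}$ by $\bar w_{k+1}(t_+-t_{k+1})=\delta^L$. Then $\epsilon^{L-2}t_{k+1}\to T_{k+1}$. Up to rotation and an error $o(1)$, the network is $\operatorname{diag}(a(\tau))\oplus0$ in Section D.1, and $\operatorname{diag}(a(\tau))\oplus\rho_te$ in Section D.2.

Fix $\delta'<\delta$. From the first time at which $\rho\ge\delta'$, the argument of Section D.3 shows that mode $k+1$ follows $\bar w_{k+1}(t-t_{k+1})$. Before that time, both quantities are at most $\delta'^L+o(1)$. After the drop, both are $s_{k+1}+o(1)$. Since $\delta'$ is arbitrary and the gains are continuous, the theorem follows. ∎

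*Theorem 3.3.* The entries of $W$, the gradient part of $\mu_\alpha$, and $D_{\alpha\alpha'}/\beta$ are $\mathcal G$-invariant polynomials. The rest of $\mu_\alpha$ is $O(\beta)$. By Theorem 3.2 it suffices to evaluate them at $\theta_t^*$. There the cross modes vanish, and $V_Ew_\alpha=|N_{\alpha\alpha}|^2E_{\alpha\alpha}$ with $|N_{\alpha\alpha}|^2=L_\alpha w_\alpha^{2-2/L}$. Equation (2) gives the stated coefficients. The bound $L_\alpha\ge L$ is the arithmetic–geometric mean inequality. ∎

*Corollary 4.1.* The function $L_\alpha$ is bounded on $[0,T]$, and it is $L+o(1)$ when $t-t_\alpha$ is bounded. When $|t-t_\alpha|$ is large, $\bar w_\alpha(t-t_\alpha)$ is near $0$ or $s_\alpha$. So, uniformly in $t$,
$$D_{\alpha\alpha}/\beta=2L^2\bar w_\alpha^{4-4/L}(s_\alpha-\bar w_\alpha)^2+o(1).$$
The main term has its unique maximum at $\bar w_\alpha=w_\alpha^\star$. Integrating (4) gives the lead time. ∎

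## Appendix E. Proof of Proposition 4.2

Stage $0$ does not depend on $\kappa$. By Lemmas B.1(c) and B.2, for almost every $\Theta$ it ends regularly and the new dormant network has $RQ_{<L}^\top\ne0$. Shift time so that $T_1=0$, and write $a_l=a_{l1}$.

**The decay rate.** For $\sigma=0$ we have $S=s_1^2|R|^2/a_L^2$. The gain equation gives
$$a_1=\dots=a_{L-1}=(s_1/a_L)^{1/(L-1)},\qquad(a_L^2-a_1^2)'=\kappa S.$$
Hence $(a_L^4)'\asymp\kappa$. The rate $\lambda=\frac\kappa2a_1^{2L-4}$ is therefore decreasing, and
$$\lambda(\tau)\asymp\kappa(1+\kappa\tau)^{-p},\qquad|(\log\lambda)'|\le C/\tau,\qquad p=\frac{L-2}{2L-2}.$$
Put $\tau_*=\kappa^{(1-p)/(1+p)}=\kappa^{L/(3L-4)}$ and $\tau_0=\vartheta\tau_*$, for a small constant $\vartheta$. For large $\kappa$ we have $\lambda(\tau_0)\asymp\vartheta^{-p}\tau_*$.

**Lower bound.** The matrix $J=R^\top Q_L$ satisfies
$$J'=R^\top R\,(Q_{<L}^\top-\lambda J).$$
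Its columns lie in the range of $R^\top$, where $R^\top R$ is positive definite. While $Q_1,\dots,Q_{L-1}$ stay within distance one of their initial values, their velocities are $O(|J|)$. Variation of constants gives
$$|J(\tau)|\le Ce^{-c\int_0^\tau\lambda}+\frac C{\lambda(\tau)},\qquad\text{so}\qquad\int_0^{\tau_0}|J|\le\frac C\kappa+C\vartheta^{1+p}.$$
These layers thus move by $O(\vartheta)+o(1)$ before $\tau_0$. The layer $Q_L$ stays bounded, since $J$ does and the component of $Q_L$ in $\ker R^\top$ is constant. Hence $T_2>\tau_0$.

**Upper bound.** Let $\Pi$ project onto the range of $R^\top$. In the variation of constants formula for $J(\tau_0)$, substitute $\tau=\tau_0-v/\lambda(\tau_0)$. The integral $\int_\tau^{\tau_0}\lambda$ is at least $v$, and it tends to $v$ as $\kappa\to\infty$. Dominated convergence gives
$$\lambda(\tau_0)J(\tau_0)=\Pi Q_{<L}^\top(0)+O(\vartheta)+o(1).$$
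Consider
$$\mathcal F=f-\tfrac\lambda2|J|^2=\langle J,Q_{<L}^\top\rangle-\tfrac\lambda2|J|^2 .$$
Since $\Pi Q_{<L}^\top(0)\ne0$, we have $\mathcal F(\tau_0)\ge c/\tau_*$ for fixed small $\vartheta$.

We finish with the standard concavity argument for blow-up. The equation is $Q'=\nabla\mathcal F$, and $\lambda$ decreases, so $\mathcal F'\ge|Q'|^2$. For $n=|Q|^2$ and $\tau\ge\tau_0$,
$$n'=2(Lf-\lambda|J|^2)\ge2L\mathcal F,\qquad\mathcal F'\ge\frac{n'^2}{4n}\ge\frac L2\,\frac{n'}n\,\mathcal F .$$
So $\mathcal F/n^{L/2}$ is nondecreasing. As $n(\tau_0)\asymp1$, we get $n'\ge c\,n^{L/2}/\tau_*$, and $n$ blows up within time $O(\tau_*)$. ∎

## Appendix F. Proof of Theorem 5.1

For (i), take $\kappa_0$ from Proposition 3.1 and $T_*>\sup_{\kappa\le\kappa_0}T_r$. Apply Theorem 3.2 along subsequences on which $\beta/\epsilon^{L-2}$ converges.

For (ii), the first blow-up is finite and regular for almost every $\Theta$. Appendix D gives (E$_1$) whenever $\beta\le\epsilon^\gamma$. Restart the clock at that time, and use Appendix C with $k=1$.

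### F.1 The equilibrium and its linearization

On the manifold $\prod_la_l=s_1$ we have $S=s_1^2\sum_ln_l/a_l^2$. Here $n_1=d_0\sigma^2$, $n_L=d_L\sigma^2+|R|^2$, and $n_l=\sigma^2$ otherwise. In the variables $\log a_l$, this function is proper and has positive definite Hessian. So the gain flow has a unique equilibrium $a^*$, which is stable and attracts every solution. At $a^*$ the $L$ summands have a common value $S^*>0$. Thus $(a_l^*)^2\propto n_l$, which gives the formula for $L_1$ in Section 5.

To compute the $\omega$-component of $F$ at $a^*$, use rank-one layers
$$W_l=a^*_l\binom1{\hat{\mathbf c}_l}\binom1{\hat{\mathbf b}_{l-1}}^{\!\top},\qquad\hat{\mathbf b}_0=0,\quad\hat{\mathbf c}_L=0.$$
Their lower right blocks are of second order, so by (S2) they do not affect quadratic terms. We have $W_{11}=s_1\prod_{0<j<L}(1+\hat{\mathbf b}_j\cdot\hat{\mathbf c}_j)$. The $l$-th summand in (13) is
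$$S^*(1+|\hat{\mathbf b}_l|^2)(1+|\hat{\mathbf c}_{l-1}|^2)\prod_{0<j<L,\ j\ne l-1,l}(1+\hat{\mathbf b}_j\cdot\hat{\mathbf c}_j)^2,$$
with $\hat{\mathbf b}_L=0$ and $\hat{\mathbf c}_0=0$. At $a^*$ we have $\nabla S=\lambda_1\nabla W_{11}$, and Euler's identity gives $\lambda_1s_1=2(L-1)S^*$. The quadratic part of $S-\lambda_1W_{11}$ in $\omega$ is therefore
$$S^*\sum_{0<l<L}|\hat{\mathbf b}_l-\hat{\mathbf c}_l|^2 .$$
By Lemma C.2, under the linearization of $F$ at $a^*$, the difference $\hat{\mathbf b}_l-\hat{\mathbf c}_l$ decays at the rate $\frac12S^*\big((a^*_l)^{-2}+(a^*_{l+1})^{-2}\big)$. The blocks $Q_1$ and $Q_L$ also decay at positive rates, because $\sigma>0$.

### F.2 Rotation-free variables

Apply (6) to the whole network $\Phi(\theta)$ in place of $Q$. This defines vectors $p_l$, gains $\bar a_l=p_l^\top\Phi(\theta)_l\,p_{l-1}$ with product $s_1$, and $\bar Z=(\bar Z^Q,\bar Z^b)$. Put
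$$\bar Z_{\rm out}=(\bar Z^Q_1,\bar Z^Q_L,\bar Z^b),\qquad\mathcal Y=|\bar Z_{\rm out}|^2 .$$
The functions $x$, $\bar a$, $|\bar Z|$ and $\mathcal Y$ are $\mathcal G$-invariant. To estimate a drift or variance at a given point, we may rotate so that $p_l=e_1$. Then $\bar a$ is $y$ and $\bar Z$ is $\zeta$.

Stop at time $\epsilon^{-N}$, or when $|\bar Z|>C_2\epsilon$. Stop also when $x$ leaves a small neighborhood of $0$, or when $\bar a$ leaves a compact neighborhood of the gain orbit from the balanced point to $a^*$. We will choose a small constant $\vartheta$, then $C_2$, and finally $\kappa_1$ so large that $|\bar Z|^{L-2}\le\vartheta\beta$ before stopping.

### F.3 The learned mode stays in place

We use Azuma's inequality for (1), and the exponential martingale inequality for (3). In both cases we take a union bound over polynomially many time windows.

By (16), the drift of $\mathcal E$ is at most $-c\mathcal E+C\beta$. With probability tending to one, its martingale oscillates by at most $\beta^{2/5}$ on every unit window. Hence
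$$\mathcal E_t\le\mathcal E_0e^{-ct}+\beta^{1/3}=o(1).\tag{18}$$
Add (18) to the stopping rule.

As in Section D.1, the drift of $\bar a$ is $\beta\big(-\frac14\operatorname{grad}S(\bar a)+o(1)\big)$, since $V_0\bar a=O(|\zeta|^{L-1})=o(\beta)$. Also $V_i\bar a=O(|x|+|\zeta|)$. After time $\log^2\beta$ this is at most a positive power of $\beta$, and the martingale accumulated before that time is $o(1)$. So the martingale of $\bar a$ oscillates by $o(1)$ simultaneously on all windows of length $1/\beta$.

In the time $\beta t$, the process $\bar a$ therefore follows the gain flow up to $o(1)$ on every bounded window. Since $a^*$ is stable and attracting, for each fixed neighborhood of $a^*$ there is a constant $\tau_0$ such that $\bar a$ stays in that neighborhood for $t\ge\tau_0/\beta$. Add this to the stopping rule as well.

### F.4 The dormant weights stay small

Suppose that $\mathcal Y=0$ and $p_l=e_1$. Then $\zeta$ is fixed by the sign change of all hidden units other than the first, and so is $\theta$. This means that those units are disconnected from the input, the output and the first units. On this subspace every field $V_E$ moves only $A$. This includes $\nabla\mathcal L_1$, because $\mathcal L_1$ is a function of $W$. So the maps in (7) leave $\bar Z$ unchanged when $\mathcal Y=0$. It follows that $\bar Z$ is controlled by $\sqrt{\mathcal Y}$.

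Each term of Lemma A.1 for $\bar Z$ thus vanishes at $\bar Z_{\rm out}=0$. Linearizing in $\bar Z_{\rm out}$ and using Lemmas C.1 and C.2, we obtain
$$V_0\bar Z=O(|\zeta|^{L-2}\sqrt{\mathcal Y}),\qquad V_i\bar Z=o(\sqrt{\mathcal Y}),\qquad\partial^2\bar Z[V_0,V_0]=o(\sqrt{\mathcal Y}),$$
$$\tfrac12\partial^2\bar Z_{\rm out}[\Sigma]=\mathsf A(\bar a)\bar Z_{\rm out}+o(\sqrt{\mathcal Y}),$$
with $\mathsf A$ continuous.

On $\Gamma$, the chain rule and $V_i\Phi\approx0$ show that $\frac12\partial^2\bar Z[\Sigma]$ is the derivative of $\bar Z$ along $F$, up to $O(|z|^2)$. To first order, $\bar Z^Q=Q$ and $\bar Z^b_{l+1}=a_{l+1}(\hat{\mathbf b}_l-\hat{\mathbf c}_l)$. By Section F.1, $\mathsf A(a^*)$ is negative definite.

Choose $\vartheta$ and the neighborhood of $a^*$ small. For each fixed integer $j\ge1$ and all small $\epsilon$, Lemma A.1 bounds the drift of $\mathcal Y^j$ by $j\beta\,g(\beta t)\,\mathcal Y^j$. Here $g=C$ on $[0,\tau_0]$ and $g=-c$ afterwards, with constants independent of $j$ and $C_2$. So $\big(\mathcal Y_t\exp(-\int_0^t\beta g)\big)^j$ is a supermartingale, and
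$$\mathbb P\Big(\sup_t\mathcal Y_t\,e^{-\int_0^t\beta g}>2\mathcal Y_0\Big)\le2^{-j}.$$
Since $j$ is arbitrary, $\mathcal Y_t\le C\epsilon^2e^{-c\beta t}$ with probability tending to one. Stop when this fails too.

The drift of $\bar Z$ is $O(\beta\sqrt{\mathcal Y})$, and its variance rate is $o(\beta\mathcal Y)$. Integrating gives $|\bar Z|\le C'\epsilon$, with $C'$ independent of $C_2$. Take $C_2=2C'$. Then the probability of stopping before time $\epsilon^{-N}$ tends to zero. By (12) and (18),
$$|W-M_1|=O(|x|+|\bar Z|^L)=o(1)$$
throughout. The constant $\kappa_1$ does not depend on $\gamma$, $T$ or $N$. ∎
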